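# A Short Proof of Uniform Consistency for k Nearest Neighbors M-Regression under Quasi-associated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the uniform consistency theorem of Bellatrach, Bouabsa, Attouch and Fetitah (2022) for k Nearest Neighbors (kNN) M-regression. As in their proof, the covariate has a density on $\mathbb R^d$ that is positive on a compact set, the model is smooth, the score is strictly monotone and Lipschitz with an exponential moment, and the data are quasi-associated with exponentially decaying covariances. We obtain the almost complete rate $(k/n)^{1/d}+(\log n)^2/\sqrt k$, uniformly on the compact set and over $(\log n)^4\ll k\ll n$. This gives the published bound whenever that bound tends to zero, provided that, for $d\ge2$, its unspecified exponent $\gamma>0$ exceeds an explicit threshold. Two counterexamples show that the published statement is false if either proviso is deleted.

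**Keywords:** kNN method; Quasi-associated data; M-Regression; Almost complete convergence; Size bias

**MSC 2020 No.:** 62G08, 62G35, 60E15

## 1. Introduction

Robust regression replaces a local average by the zero of a local estimating equation, which limits the influence of outliers. The idea goes back to the location estimators of Huber (1964). Kernel versions were studied by Collomb and Härdle (1986) and Boente and Fraiman (1989), and for functional covariates by Azzedine et al. (2008).

Quasi-association, due to Bulinski and Suquet (2001), covers both positive and negative association. It controls covariances of Lipschitz functions only. Under this type of dependence, Attaoui et al. (2015) treated M-regression with a deterministic bandwidth, and Douge (2018) treated ordinary kernel regression.

In kNN smoothing the bandwidth is random. For independent data, bounds that are uniform in $k$ were obtained by Kpotufe (2011) and Kara et al. (2017). Gao et al. (2026) studied the kNN radius under strong mixing. Bellatrach et al. (2022) combined M-estimation, quasi-association and kNN smoothing. Their main result, Theorem 4.1, is a rate of almost complete convergence that is uniform in the point and in $k$.

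Their proof is the only one we know. It treats the numerator and denominator of the estimator separately, in five lemmas and a corollary. It estimates variances and covariances of products of every order, and then applies the exponential inequality of Kallabis and Neumann (2006) and a Bernstein inequality for empirical processes. The control of the radius is adapted from Kara et al. (2017).

Our proof uses no outside result and applies quasi-association once. That application gives a recursion for the tails of a sum. The recursion gives one estimate for sums over balls. This estimate locates the kNN radius and shows that the estimating function changes sign near the target, which yields existence, uniqueness and the rate together. The published statement needs two corrections, which are made in Corollary 4.1 and justified in Section 5.

The devices we combine have earlier sources:

- The tail recursion is an approximate version of Lemma 2.1 of Arratia and Baxendale (2015), who build on the size-bias method of Ghosh and Goldstein (2011).
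- Deleting the terms near a given index is familiar from Stein's method; see Chen (1975).
- Uniform bounds over balls are standard for independent kNN data, as in Kpotufe (2011).
- Writing a kernel as a mixture of indicators is the integration by parts of Nadaraya (1965).
- Logarithmic truncation is used by Douge (2018), and the sign argument by Huber (1964).

Section 2 defines the estimator and Section 3 lists the hypotheses. Section 4 contains the theorem, its proof and the deduction of the published rates. Section 5 gives the counterexamples.

## 2. The M-estimator model

Let $W_i=(A_i,B_i)$, $i\ge1$, be a stationary sequence in $\mathbb R^d\times\mathbb R$, and let $S\subset\mathbb R^d$ be compact. For a score function $\rho$, put

$$\Lambda(x,t)=\mathbb E[\rho(B_1,t)\mid A_1=x].$$

For $a\in S$, the target $\vartheta_a$ is the zero of $\Lambda(a,\cdot)$, which is assumed to exist.

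### 2.1. The kNN M-estimator

Let $E_k(a)$ be the smallest radius of a closed ball centered at $a$ that contains at least $k$ of $A_1,\dots,A_n$. Given a kernel $L$, the estimator $\widehat\vartheta_{a,k}$ is the zero of

$$G_{a,k}(t)=\sum_{i=1}^n L\left(\frac{\|A_i-a\|}{E_k(a)}\right)\rho(B_i,t).$$

Dividing by the sum of the weights would not change this zero. For integer sequences $k_1=k_1(n)\le k_2=k_2(n)$, we study

$$\mathcal E_n=\sup_{a\in S}\ \max_{k_1\le k\le k_2}|\widehat\vartheta_{a,k}-\vartheta_a|.$$

We set $\mathcal E_n=\infty$ if one of these estimators fails to exist or to be unique. The notation $\mathcal E_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(\mathcal E_n>Cu_n)<\infty$ for some $C$.

## 3. Principal hypotheses and notations

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$, $a$ or $k$. We write $\varphi_a(r)=\mathbb P(\|A_1-a\|\le r)$ and $\langle y\rangle=\min\{1,\max\{0,y\}\}$.

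Let $\Delta_{i,j}$ be the sum of the absolute covariances between the coordinates of $W_i$ and those of $W_j$. Quasi-association means that

$$\left|\operatorname{Cov}\big(f(W_i,i\in I),\,g(W_j,j\in J)\big)\right|\le \operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in I}\sum_{j\in J}\Delta_{i,j}\tag{1}$$

for disjoint finite sets $I,J$ and bounded Lipschitz functions $f,g$. We use Euclidean Lipschitz constants. The version of (1) with $\ell^1$ norms implies this one.

We keep the labels of Bellatrach et al. (2022) and list only what we use.

**(H2)** $L$ vanishes outside $(0,1/2)$. On this interval, $c\le L\le C$ and $L$ has a bounded continuous derivative.

**(H4)** $k_2/n\to0$ and $k_1/\log n\to\infty$.

**(H5)** $A_1$ has a continuous density $\Upsilon$ on $\mathbb R^d$, which is positive on $S$.

**(H6)** $\sup_{a\in S}|\vartheta_a|\le\beta_0$ for some $\beta_0>0$.

**(H7)** The sequence $(W_i)$ is quasi-associated, and $\Delta_{i,j}\le Ce^{-\alpha|i-j|}$ for some $\alpha>0$.

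**(H8)** $\Lambda$ is of class $\mathscr C^1$ near $S\times[-\beta_0,\beta_0]$, and $\partial_t\Lambda>0$ on this set.

**(H9)** $\rho$ is Lipschitz and strictly increasing in its second argument, and $\mathbb E\,e^{|\rho(B_1,0)|}<\infty$.

Let $\varpi>0$ be any exponent such that $|\Lambda(x,\vartheta_a)|\le C\|x-a\|^\varpi$ for $a\in S$ and $x$ within a fixed distance of $a$. By (H6) and (H8), every $\varpi\in(0,1]$ qualifies.

By compactness and the mean value theorem, there is $\eta\in(0,1)$ such that, for $a\in S$, $\|x-a\|\le\eta$ and $r,s\in[0,\eta]$,

$$cr^d\le\varphi_a(r)\le Cr^d,\qquad \pm\Lambda(x,\vartheta_a\pm s)\ge cs-C\|x-a\|^\varpi.\tag{2}$$

**Remark 3.1.**

The statement of Bellatrach et al. (2022) names only (H1)–(H5), but its proof also invokes (H6)–(H10). Although their model is introduced in a Hilbert space, their (H5) places the covariate in $\mathbb R^d$. We read their smoothness conditions as their proof does: it uses a Lipschitz constant for $L$ and expands $\Lambda$ at points near $S$. Their (H4) is equivalent to ours by (2), and their strictly monotone score must be increasing by (H8).

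We do not need their small-ball condition (H1), entropy condition (H3) or inverse moments (H10). Nor do we need the bounded joint densities in their (H5) or the conditional cross moments in their (H9).

## 4. Results

### 4.1. Consistency

**Theorem 4.1.**

Assume (H2), (H4)–(H9) and

$$k_1/(\log n)^4\to\infty.\tag{3}$$

Then, with probability $1-O(n^{-2})$, simultaneously for all $a\in S$ and $k_1\le k\le k_2$, the estimator exists, is unique and satisfies

$$|\widehat\vartheta_{a,k}-\vartheta_a|\le C\left(\Big(\frac kn\Big)^{\varpi/d}+\frac{(\log n)^2}{\sqrt k}\right).\tag{4}$$

**Proof:**

For a ball $D$ and a function $\psi$, put

$$Z(D,\psi)=\sum_{i=1}^n\mathbb 1_D(A_i)\psi(B_i)-n\,\mathbb E[\mathbb 1_D(A_1)\psi(B_1)].$$

We take $n$ large and work on the event of Proposition 4.1 below, where the argument is deterministic.

Fix $a$ and $k$, and let $h_0=(k/n)^{1/d}$. By (2), there are constants $c_1,c_2>0$ with $n\varphi_a(c_1h_0)\le k/2$ and $n\varphi_a(c_2h_0)\ge2k$. For balls $D$ centered at $a$ of radius at most $c_2h_0$, the proposition and (3) give

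$$|Z(D,1)|+\sup_{|t|\le\beta_0+1}|Z(D,\rho(\cdot,t))|\le C\sqrt k\,(\log n)^2=o(k).\tag{5}$$

*The radius.* By (5), the closed ball of radius $c_1h_0$ contains fewer than $k$ observations, and that of radius $c_2h_0$ contains more than $k$. Hence $h=E_k(a)$ satisfies

$$c_1h_0\le h\le c_2h_0.\tag{6}$$

*The kernel.* For every $u\ge0$,

$$L(u)=L(\tfrac12-)\,\mathbb 1_{\{u<1/2\}}-L(0+)\,\mathbb 1_{\{u\le0\}}-\int_0^{1/2}L'(v)\,\mathbb 1_{\{u\le v\}}\,dv.$$

Thus $x\mapsto L(\|x-a\|/h)$ is a signed mixture, of bounded total variation, of indicators of balls covered by (5). Therefore, for $|t|\le\beta_0+1$,

$$\left|G_{a,k}(t)-n\int L\Big(\frac{\|x-a\|}{h}\Big)\Lambda(x,t)\Upsilon(x)\,dx\right|\le C\sqrt k\,(\log n)^2.\tag{7}$$

*The sign change.* Let $s=C_0\big(h_0^\varpi+(\log n)^2/\sqrt k\big)$, which tends to zero uniformly in $k$. If the constant $C_0$ is large, (2) and (6) give $\pm\Lambda(x,\vartheta_a\pm s)\ge cs$ for $\|x-a\|\le h$. They also give

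$$n\int L(\|x-a\|/h)\,\Upsilon(x)\,dx\ge cn\varphi_a(h/2)\ge ck.$$

So by (7), with $c$ and $C$ independent of $C_0$,

$$\pm G_{a,k}(\vartheta_a\pm s)\ge cks-C\sqrt k\,(\log n)^2.$$

The right side is positive for large $C_0$. In particular some weight is nonzero, so $G_{a,k}$ is continuous and strictly increasing. It therefore has exactly one zero, and this zero lies in $(\vartheta_a-s,\vartheta_a+s)$. ∎

**Proposition 4.1.**

Under (H5), (H7) and (H9), there is an event of probability $1-O(n^{-2})$ on which

$$|Z(D,\psi)|\le C(\log n)^2\big(\sqrt{nr^d}+\log n\big)$$

for every open or closed ball $D$ with center in $S$ and radius $r\in[0,1]$, and for $\psi=1$ or $\psi=\rho(\cdot,t)$ with $|t|\le\beta_0+1$.

**Proof:**

Let $M=3\log n$ and $V_i=\sup_{|t|\le\beta_0+1}|\rho(B_i,t)|$. By (H9), $\mathbb Ee^{V_1}<\infty$. Both $\mathbb P(\max_{i\le n}V_i>M)$ and $n\mathbb E(V_1-M)_+$ are at most $n\mathbb Ee^{V_1-M}=O(n^{-2})$.

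Put $\psi_t=\langle\frac12+\rho(\cdot,t)/(2M)\rangle$, so that $M(2\psi_t-1)$ is $\rho(\cdot,t)$ clipped at $\pm M$. When $\max_iV_i\le M$,

$$Z(D,\rho(\cdot,t))=2M\,Z(D,\psi_t)-M\,Z(D,1)+O(n^{-2}).$$

It is therefore enough to prove the bound for $\psi\in\{1,\psi_t\}$ with one factor $\log n$ fewer.

For such $\psi$, and for $a\in S$ and $r\in[0,2]$, define

$$g(x,b)=\big\langle n(r-\|x-a\|)\big\rangle\,\psi(b),\qquad T(r)=\sum_{i=1}^ng(W_i),\qquad \mu(r)=\mathbb E\,T(r).$$

The function $g$ takes values in $[0,1]$. It is $Cn$-Lipschitz in $(x,b)$ and also in the parameters $(a,r,t)$.

Apply Lemma 4.1 below, with $p=2d+6$, at the $O(n^{2d+4})$ points of an $n^{-2}$-net of the parameter set. Moving to the nearest net point changes $T(r)$ and $\mu(r)$ by at most $C$. So, with probability $1-O(n^{-2})$, for all parameter values,

$$|T(r)-\mu(r)|\le C\log n\,\big(\sqrt{\mu(r)}+\log n\big).\tag{8}$$

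If $D$ has center $a$ and radius $r\le1$, then

$$T(r)\le\sum_{i=1}^n\mathbb 1_D(A_i)\psi(B_i)\le T(r+1/n),$$

and the same inequalities hold for the means. Since $\Upsilon$ is locally bounded, $\mu(r)\le Cnr^d$ and

$$\mu(r+1/n)-\mu(r)\le n\,\mathbb P\big(r-1/n\le\|A_1-a\|\le r+1/n\big)\le C.$$

Using (8) at $r$ and at $r+1/n$ completes the proof. ∎

**Lemma 4.1.**

Assume (H7) and let $p>0$. Let $g:\mathbb R^{d+1}\to[0,1]$ satisfy $\operatorname{Lip}(g)\le n^2$, where $n\ge2$. Put $T=\sum_{i=1}^ng(W_i)$ and $\mu=\mathbb ET$. Then, with $C$ independent of $g$ and $n$,

$$\mathbb P\big(|T-\mu|>C\log n\,(\sqrt\mu+\log n)\big)\le Cn^{-p}.$$

**Proof:**

Let $q=\lceil K\log n\rceil$ with $K=\max\{p,(p+8)/\alpha\}$, and let $m=2q$. Remove from $T$ the terms near $i$:

$$T_i=\sum_{j\le n,\ |j-i|\ge q}g(W_j),\qquad\text{so that}\qquad T-m+1\le T_i\le T.$$

For real $x$, the variable $F_i=\langle T_i-x+m\rangle$ then satisfies

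$$\mathbb 1_{\{T\ge x\}}\le F_i\le\mathbb 1_{\{T\ge x-m\}}.$$

It is an $n^3$-Lipschitz function of the $W_j$ with $|j-i|\ge q$. Hence (1) and (H7) give

$$\sum_{i=1}^n|\operatorname{Cov}(g(W_i),F_i)|\le Cn^7e^{-\alpha q}\le Cn^{-p-1}=:\varepsilon.$$

Consequently,

$$x\,\mathbb P(T\ge x)\le\sum_i\mathbb E[g(W_i)F_i]\le\mu\,\mathbb P(T\ge x-m)+\varepsilon,$$

$$\mu\,\mathbb P(T<x-m)-\varepsilon\le\sum_i\mathbb E[g(W_i)(1-F_i)]\le x\,\mathbb P(T<x).$$

Put $\ell=\lceil\sqrt\mu\,\rceil+m$, $u=\ell m$ and $\lambda=\mu/(\mu+u)$. The last two inequalities imply

$$\begin{aligned}\mathbb P(T\ge x)&\le\lambda\,\mathbb P(T\ge x-m)+\varepsilon&&\text{for }x\ge\mu+u,\\ \mathbb P(T<x-m)&\le\lambda\,\mathbb P(T<x)+\varepsilon&&\text{for }x\le\mu-u.\end{aligned}$$

The second line is trivial if $x\le0$. Otherwise it follows from $\mu>1$ and $x/\mu\le1-u/\mu\le\lambda$.

Iterating each line $\ell$ times gives

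$$\mathbb P(|T-\mu|>2u)\le2\lambda^\ell+2\ell\varepsilon.$$

Since $\ell^2\ge\mu+\ell m$, we have $\lambda^\ell\le\exp\big(-m\ell^2/(\mu+\ell m)\big)\le e^{-m}\le n^{-p}$. Finally, $\ell\le Cn$ and $2u\le C\log n\,(\sqrt\mu+\log n)$. ∎

This completes the proof of Theorem 4.1.

### 4.2. The published rates

Theorem 4.1 of Bellatrach et al. (2022) states the rate $R_n$ below. Their Proposition 4.1, from which they deduce it, states the rate $R_n'$ up to constants:

$$R_n=\varphi_a^{-1}\Big(\frac{k_2}n\Big)^{\varpi}+\sqrt{\frac{n^\gamma\log n}{k_1^d}},\qquad R_n'=\varphi_a^{-1}\Big(\frac{k_2}n\Big)^{\varpi}+\sqrt{\frac{\log n}{n^{1-\gamma}(k_1/n)^d}}.$$

The two expressions coincide only when $d=1$. The exponent $\gamma>0$ comes from their truncation level and is left unspecified. By (2), the first term is of order $(k_2/n)^{\varpi/d}$, uniformly in $a\in S$. Put

$$\gamma_*=\frac{2\varpi(d-1)}{d+2\varpi}.$$

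**Corollary 4.1.**

Assume (H2) and (H4)–(H9), and let $\gamma>0$.

(i) If $R_n'\to0$, then $\mathcal E_n=O_{a.co.}(R_n')$.

(ii) If $R_n\to0$ and $\gamma>\gamma_*$, then $\mathcal E_n=O_{a.co.}(R_n)$. For $d=1$, this allows every $\gamma>0$.

In both parts, convergence of the rate to zero may be replaced by (3).

**Proof:**

If either rate tends to zero, then $k_1$ exceeds a positive power of $n$, so (3) holds. By Theorem 4.1, it remains to bound $(\log n)^2/\sqrt{k_1}$.

For (i), the inequality $(k_1/n)^d\le k_1/n$ gives $R_n'\ge n^{\gamma/2}/\sqrt{k_1}$.

For (ii), let $\tau=(d+2\varpi)/(d^2+2\varpi)\in(0,1]$. A sum of two positive numbers dominates each of their weighted geometric means, so

$$R_n\ge c\Big(\frac{k_1}n\Big)^{(1-\tau)\varpi/d}\Big(\frac{n^\gamma}{k_1^d}\Big)^{\tau/2}=c\,\frac{n^{\tau(\gamma-\gamma_*)/2}}{\sqrt{k_1}}.$$

In both cases, the positive power of $n$ dominates $(\log n)^2$. ∎

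## 5. Counterexamples

We show that neither condition in Corollary 4.1(ii) can be deleted, even under all ten hypotheses of Bellatrach et al. (2022).

In both examples the $W_i$ are independent, $S=[0,1]^d$ and $L(u)=(1-u)\mathbb 1_{(0,1/2)}(u)$. The density $\Upsilon$ is smooth, bounded, positive and constant near $S$. The function $\Lambda$ does not depend on $x$ and $\vartheta_a=0$, so every $\varpi>0$ qualifies.

The hypotheses omitted in Section 3 hold as well:

- We have $\varphi_a(pr)/\varphi_a(r)\to p^d$ as $r\to0$, and $L'=-1$. This gives (H1) and the positivity condition in their (H2).
- The functions $L(\|\cdot-a\|/h)$ are nondecreasing and left-continuous in $h$. They thus form a pointwise measurable VC-subgraph class, which gives (H3).
- By independence, the joint densities are bounded. So are the conditional cross moments, because $\mathbb E[|B_1|\mid A_1]$ will be bounded.
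- We will have $|B_1|\ge1$, which gives (H10).

**Example 5.1.** *For $d\ge2$ and $0<\gamma\le\gamma_*$, the rate $R_n$ can fail even in probability, although $R_n\to0$.*

Let the $\xi_i$ be standard normal and independent of the covariates. Take

$$B_i=\xi_i+\operatorname{sign}(\xi_i),\qquad \rho(b,t)=t-\operatorname{sign}(b)(|b|-1)_+.$$

Then $\rho(B_i,t)=t-\xi_i$ and $\Lambda(x,t)=t$. Let $\kappa=2\varpi/(d+2\varpi)<1$ and $k_1=k_2=k=\lceil n^\kappa\log\log n\rceil$.

By Theorem 4.1 and (6), with probability tending to one, every kernel window is nonempty and has radius at most $C(k/n)^{1/d}$. The windows at a grid of at least $n^c$ points of $S$ are then disjoint.

Each estimator is a weighted mean of at most $k$ of the $\xi_i$. Given the covariates, the estimators on the grid are therefore independent centered normal variables with variances at least $1/k$. Hence $\mathcal E_n\ge c\sqrt{(\log n)/k}$ with probability tending to one.

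However, $\gamma\le\gamma_*=\kappa(d-1)$ gives

$$\frac{R_n}{\sqrt{(\log n)/k}}\le C\,\frac{(k/n^\kappa)^{(d+2\varpi)/(2d)}}{\sqrt{\log n}}+\Big(\frac{n^\kappa}k\Big)^{(d-1)/2}\longrightarrow0.$$

**Example 5.2.** *If only (H4) is imposed on $k_1$, the probabilities that the estimator is undefined need not be summable.*

Let $d=1$, $\rho(b,t)=\arctan t-b$ and $k_1=k_2=k=\lceil(\log n)^{3/2}\rceil$. Put $H(x)=\max\{1,\frac12\log(1/|x|)\}$ for $x\ne0$, and $H(0)=1$.

Given $A_1=x$, let $B_1$ be symmetric, with $|B_1|=H(x)$ with probability $1/H(x)$ and $|B_1|=1$ otherwise. Then

$$\Lambda(x,t)=\arctan t,\qquad \mathbb E[|B_1|\mid A_1]\le2,\qquad \mathbb Ee^{|B_1|}\le e+\mathbb E|A_1|^{-1/2}<\infty.$$

With probability tending to one, $\min_i|A_i|\ge n^{-2}$ and $E_k(0)\le n^{-1/2}$. Condition on such covariates. The $N\le k$ observations with positive weight at $a=0$ have weights in $(1/2,1)$ and satisfy $\frac14\log n\le H(A_i)\le\log n$.

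If $N=0$, the estimator is undefined. Otherwise, select $j=\min\{N,\lceil16k/\log n\rceil\}$ of these observations. Consider the event that each selected response equals $+H(A_i)$ and that the weighted sum of the other responses is nonnegative. By symmetry and $j=O(\sqrt{\log n})$, this event has probability at least

$$\tfrac12(2\log n)^{-j}=n^{-o(1)}.$$

On it, the weighted mean of the responses is at least $j\log n/(8N)\ge2>\pi/2$ for large $n$, so $G_{0,k}$ has no zero. Thus $\sum_n\mathbb P(\mathcal E_n=\infty)=\infty$, and no almost complete rate holds.

## 6. Conclusion

Under (H2), (H4)–(H9) and (3), uniform consistency of the kNN M-estimator follows from a tail recursion, a union bound over balls and a sign change. The resulting stochastic term is $(\log n)^2/\sqrt k$, without the polynomial loss $n^{\gamma/2}$ of the earlier argument.

The theorem of Bellatrach et al. (2022) cannot be proved exactly as printed. Corollary 4.1 establishes its bound whenever the bound tends to zero and $\gamma>\gamma_*$, and Example 5.1 shows that no smaller positive $\gamma$ works in general. We do not claim that the powers of $\log n$ in (3) and (4) are optimal, and we do not treat their separate result on asymptotic normality.
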